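# Robust Compensation of Arbitrarily Long Input Delays in Hybrid Systems with Hysteresis and Accessible Analytic Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when an input delay can be compensated in a class of nonlinear systems with state-dependent switching and state resets. The modes are analytic, control-affine and accessible, and the guard boundaries lie in a proper analytic set. A switching away from the origin cannot immediately trigger another. The system is forward complete, and the origin is an equilibrium that is not reached in finite time without input. Solutions need not be unique, so an exact predictor need not exist. We prove that, with state and mode measured, stabilizability for one positive delay, robust stabilizability for every delay, and open-loop asymptotic controllability are equivalent. The key step is to construct a small input that makes the state predictable. For controllable linear modes with conic guards and linear resets, the design gives exponential input-to-state stability. Two examples show that neither hysteresis nor accessibility can be dropped.

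## I. Introduction

Throttle and brake logic, thermostats, and threshold rules for network scheduling all switch according to the state, and all may operate with delayed actuation. Such rules are normally implemented with hysteresis, and some also reset the state. This makes prediction difficult. A trajectory that grazes a threshold may or may not switch, and one that meets two thresholds at once may enter either of two modes. An arbitrarily small error in the present state can therefore cause a large error in the predicted state.

For forward complete nonlinear systems without switching, predictor feedback compensates any input delay [2], and robust implementations are available [3], [4]. For time-dependent switching with unknown future, the designs in [5] require the modes to be close to one another. Lyapunov conditions for hybrid systems with memory [6] serve to analyze a given closed loop. The closest work is that of Katsanikakis, Bekiaris-Liberis and Bresch-Pietri [1], who observe that state-dependent switching can itself be predicted. For linear modes they prove exponential stability under an exact predictor, assuming multiple quadratic Lyapunov functions and a unique, non-Zeno solution for every locally square integrable input. Their theorem covers neither prediction errors nor the hysteresis used in their simulation, and they name a hybrid formulation as the next step.

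In this paper we solve the hybrid problem under the hysteresis, accessibility and completeness assumptions of Section II. We show that the length of the delay has no effect on stabilizability. In particular, if a feedback that is continuous in each mode stabilizes the delay-free plant, then every delay can be compensated. The compensation is robust, in the semiglobal practical sense, to disturbances and to errors in the measurements, guards, resets and delay. We assume neither uniqueness of solutions nor transversality at the guards. We know of no earlier necessary and sufficient condition for delay compensation in hybrid plants.

The difficulty is that the input acting over the next $D$ time units has already been issued. It cannot be adjusted to keep the measured state from grazing. We first apply an input under which every state has only finitely many futures. A generic continuation then makes all these futures predictable at once, and one more measurement identifies the actual one.

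Several ingredients are classical. The perturbation model and compactness argument follow [7]. The good behavior of transversal hybrid trajectories is known from [8], [9]. The first input is obtained by adapting Sussmann's universal-input argument [10]. Passing from open-loop controllability to feedback is due, for ordinary differential equations without delay, to [11], with robust hybrid versions in [12], [13].

Section II describes the plant and the controller. Section III states and proves the main results. Section IV applies them to the model of [1] and gives the counterexamples, and Section V concludes.

## II. Problem Formulation and Control Design

### A. Hybrid Systems With Input Delay and State-Dependent Switching

We consider
$$
\begin{aligned}
\dot X(t)&=f_{\sigma}\big(X(t),U(t-D)\big), && X\in C_\sigma,\\
(\sigma,X)^+&=\big(j(\omega),R_\omega(X)\big), && X\in G_\omega,\ \omega\in E_\sigma,
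\end{aligned}\tag{1}
$$
where $X\in\mathbb R^n$, $U\in\mathbb R^m$, $\sigma\in\{1,\dots,p\}$, and
$$f_i(x,u)=f_{i0}(x)+\sum_{l=1}^m u_lf_{il}(x)$$
is real analytic.

Mode $i$ has a finite set $E_i$ of transitions. A transition $\omega$ has a destination $j(\omega)$, a continuous reset $R_\omega:\mathbb R^n\to\mathbb R^n$, and a guard $G_\omega=\overline{O_\omega}$. For each $i$, the sets $O_\omega$, $\omega\in E_i$, are open and pairwise disjoint. All boundaries $\partial O_\omega$ lie in $Z=\{g=0\}$ for some real analytic $g\not\equiv0$ on $\mathbb R^n$. This holds, for example, for semialgebraic guards. We set
$$J_i=\bigcup_{\omega\in E_i}G_\omega,\qquad C_i=\overline{\mathbb R^n\setminus J_i}.$$
Then
$$C_i\cap O_\omega=\varnothing\quad(\omega\in E_i),\qquad C_i\cap J_i\subset Z.\tag{2}$$

A *state* is a pair $z=(i,x)$, and $|z|=|x|$. States in different modes are at infinite distance. A state is *interior* if $x\ne0$ and $x\notin J_i$. An *annulus* is a set $\{a\le|x|\le b\}$ of points or states, with $0<a<b$. We write $u$ for the input reaching the plant and $\|u\|$ for its supremum norm.

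For $\delta\ge0$, a *$\delta$-arc* is a finite succession of flows and jumps of the following kind.

- A flow lasts a positive time. During it, $\sigma$ is constant, $X$ is absolutely continuous, $|\dot X-f_\sigma(X,u)|\le\delta$ a.e., and $\operatorname{dist}(X,C_\sigma)\le\delta$.
- A jump takes no time. It uses some $\omega\in E_\sigma$ with $\operatorname{dist}(X,G_\omega)\le\delta$, $\sigma^+=j(\omega)$, and $|X^+-R_\omega(X)|\le\delta$.

An arc has several values at a jump time. Our bounds apply to all of them, and a measurement may return any of them.

To allow jumps to accumulate at the origin, a *$\delta$-solution* may also have a closed set of singular times, at which $X$ is zero and continuous. It must be a $\delta$-arc on each compact interval without singular times. A *solution* is a $0$-solution. Whenever several continuations are possible, all count as solutions. We denote by $\Phi(t,z,u)$ the set of values at time $t$ of the solutions from $z$ with input $u$.

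**Assumption 2.1 (hysteresis).** If $x\in G_\omega\setminus\{0\}$, then $(j(\omega),R_\omega(x))$ is interior.

**Assumption 2.2 (accessibility).** For each $i$, the Lie algebra generated by $f_{i0},\dots,f_{im}$ has rank $n$ at every $x\ne0$.

**Assumption 2.3 (completeness).** For each $T>0$ there is $\gamma_T\in\mathcal K_\infty$ such that all solutions satisfy
$$|X(t)|\le\gamma_T\big(|X(0)|+\|u\|\big),\qquad 0\le t\le T.\tag{3}$$
Moreover, the zero-input solutions from any annulus remain in some annulus up to time $T$.

**Remark 2.4.** Assumption 2.3 holds, by Gronwall's inequality, if the resets are the identity and $|f_i(x,u)|\le L(|x|+|u|)$. Inequality (3) implies that $\gamma_T(s)\ge s$, and that $R_\omega(0)=0$ whenever $0\in G_\omega$. The assumptions allow $\Phi(t,z,u)$ to be a continuum, since a trajectory running along the boundary of a guard may jump at any time.

A *controller* is any rule producing a locally bounded Borel input $U$ whose restriction to $[0,t]$ depends, almost everywhere, only on measurements of $(\sigma,X)$ made before $t$. The initial history $U_0$ is a bounded Borel function on $[-D-1,0)$, and $r_0=|X(0)|+\|U_0\|$.

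For $\eta\in[0,1]$, a *$(\delta,\eta)$-perturbed closed-loop solution* is a $\delta$-solution with $u(t)=U(t-D(t))$, where $D(\cdot)\ge0$ is measurable and $|D(t)-D|\le\eta$. The controller receives $\sigma$ exactly and $X$ with an error of norm at most $\delta$.

A controller is *stabilizing* if, for some $\beta\in\mathcal{KL}$, all unperturbed closed-loop solutions satisfy, on their intervals of definition,
$$|X(t)|+|U(t)|\le\beta(r_0,t).\tag{4}$$
It is *robustly stabilizing* if, in addition, for all $\Delta,\varepsilon>0$ there is $\delta>0$ such that the $(\delta,\delta)$-perturbed solutions with $r_0\le\Delta$ satisfy
$$|X(t)|+|U(t)|\le\beta(r_0,t)+\varepsilon.\tag{5}$$

The plant is *asymptotically controllable* if there is $\alpha\in\mathcal K_\infty$ with the following property. For every interior state $z$ and $\rho>0$, there is an input $u$ on some $[0,T]$, with $\|u\|\le\alpha(|z|)$, under which all solutions from $z$ remain in one annulus and satisfy
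$$|X(t)|\le\alpha(|z|)\quad(0\le t\le T),\qquad |X(T)|<\rho.\tag{6}$$
This property involves neither feedback nor delay.

### B. Predictor-Feedback Control Design

A *rest* is an interval of length $D+1$ on which $U=0$. A *cycle* begins after a rest and has three stages, with time counted from its start. Its data are constructed in Lemma 3.6.

1. *Probing.* On $[0,D]$, issue a small polynomial input.
2. *Separation.* Measure the state at time $D$. Use the result to select, from a finite list, a time $\theta\in(3D,4D)$ and a small input to be issued on $(D,\theta]$. The selected entry also contains finitely many compact sets $Y_r$ and states $p_r$.
3. *Prediction and steering.* At time $\theta$, take a measurement $y$ and predict the state at time $\theta+D$ by
$$P=p_r,\qquad r\in\operatorname*{arg\,min}_{r'}\operatorname{dist}(y,Y_{r'}).\tag{7}$$
Issue an input that steers $P$ close to the origin, and finish with a rest.

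The controller has one cycle and one bound $c_j>0$ for each level $j\in\mathbb Z$. It begins with a rest, and after every rest it takes a measurement $y$. If $|y|=0$, it rests again. Otherwise it runs the cycle whose level satisfies $2^j\le|y|<2^{j+1}$. During a cycle it checks the state once per time unit. If the measured norm exceeds $2c_j$, it abandons the cycle and rests.

## III. Stability Analysis

**Theorem 3.1.** Under Assumptions 2.1–2.3, the following are equivalent for system (1).

(a) The plant is asymptotically controllable.

(b) For some $D>0$, there is a stabilizing controller.

(c) For every $D>0$, there is a robustly stabilizing controller of the form in Section II-B.

These properties hold whenever the delay-free plant is stabilized by a feedback $U=k_\sigma(X)$ with each $k_i$ continuous and $k_i(0)=0$.

**Theorem 3.2.** Let $f_i(x,u)=A_ix+B_iu$ with every pair $(A_i,B_i)$ controllable. Let the sets $O_\omega$ be cones, let the resets be linear, and let Assumption 2.1 hold. Then Assumptions 2.2 and 2.3 hold. If the plant is asymptotically controllable, then for every $D>0$ there are a controller and constants $M,\xi,\eta>0$ such that, for all $\delta\ge0$, the $(\delta,\eta)$-perturbed closed-loop solutions satisfy
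$$|X(t)|+|U(t)|\le M\big(e^{-\xi t}r_0+\delta\big).\tag{8}$$
If $U=K_\sigma X$ gives $|X(t)|\le M_0e^{-\lambda t}|X(0)|$ without delay, then every $\xi\in(0,\lambda)$ can be achieved.

The proofs use five lemmas, in which Assumptions 2.1–2.3 are in force. Besides the theorems of Baire and Sard, we use three known facts.

- **(K)** [14] Under Assumption 2.2, let $x\ne0$ and $N,\varepsilon>0$. The points reachable from $x$ along $\dot x=f_i(x,u)$, in time less than $\varepsilon$ and with piecewise constant $|u|\le N$, form a set with nonempty interior.
- **(S)** [15] The set $Z$ has a locally finite partition into analytic submanifolds, called strata, of dimension at most $n-1$. Near any point of an $(n-1)$-dimensional stratum, $Z$ coincides with that stratum.
- **(F)** [16] The ring of germs of real analytic functions along a compact semianalytic subset of $\mathbb R^n$ is Noetherian.

**Lemma 3.3 (compactness).** Fix $T>0$ and a bound on the inputs.

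(i) In any annulus, and for all small $\delta$, consecutive jumps of $\delta$-solutions are separated by at least a fixed positive time.

(ii) Let $z_k$ be $\delta_k$-solutions on $[0,T_k]\subset[0,T]$, with $\delta_k\to0$ and inputs converging weakly to $u$. Suppose that one of the following holds.

- (A) They start in one annulus and remain in it, except possibly for their last values.
- (B) Their initial states converge to $z$, and all solutions from $z$ with input $u$ remain in one annulus up to time $T$.

Then a subsequence converges to a solution with input $u$. That is, the transitions used are the same, the jump times and final times converge, and the flows converge uniformly. In particular, the first and last values converge.

(iii) For all $\Delta,\varepsilon>0$ there is $\delta>0$ such that $\delta$-solutions with $|X(0)|+\|u\|\le\Delta$ satisfy
$$|X(t)|\le\gamma_T\big(|X(0)|+\|u\|+\varepsilon\big)+\varepsilon,\qquad t\le T.\tag{9}$$

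*Proof.* (i) Let $K'$ be a slightly larger annulus. By Assumption 2.1, the compact set $R_\omega(G_\omega\cap K')$ is disjoint from the closed set $J_{j(\omega)}$. For small $\delta$, each jump therefore ends at least a fixed distance from the guards of the new mode. The speed is bounded in the annulus, which gives (i).

(ii) In case (A), the number of jumps is bounded by (i). Pass to a subsequence with the same transitions and with convergent jump and final times, and apply the Arzelà–Ascoli theorem to each flow. The integral equations pass to the limit because $f_i$ is affine in $u$. The other conditions pass to the limit because $C_i$ and $G_\omega$ are closed and $R_\omega$ is continuous.

In case (B), choose an annulus containing the given one in its interior. Stop each $z_k$ at its first value outside that interior, if there is one. If infinitely many are stopped, case (A) gives a solution from $z$ leaving the given annulus, which is impossible. Hence (A) applies for large $k$.

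(iii) By Remark 2.4, there is $a\in(0,\varepsilon)$ such that, for small $\delta$, any jump from $|x|\le a$ ends in $|x|\le\varepsilon$. Suppose that $z_k$ violate (9) at their last values, with $\delta_k\to0$. Going backward, we find a final piece of $z_k$ on which $|X|\ge a$ and whose initial norm is at most $\max\{|X_k(0)|,\varepsilon\}$. Stop this piece when its norm first reaches or exceeds the right side of (9). Along a subsequence, $|X_k(0)|$ and $\|u_k\|$ converge, and the time-shifted inputs converge weakly. Case (A) then gives a solution violating (3). ∎

Solutions that cannot leave an annulus can always be prolonged: jump when in $J_\sigma$ and flow otherwise. By (i), the jumps do not accumulate.

**Lemma 3.4 (generic predictability).** Let $N,T>0$, and let $\mathcal U$ be the set of inputs on $[0,T]$ bounded by $N$, with the $L^1$ metric. Let $z$ be an interior state from which all solutions with inputs in $\mathcal U$ remain in one annulus. Then $\Phi(t,z,u)$ is a single interior state for a dense $G_\delta$ set of pairs $(u,t)\in\mathcal U\times[0,T]$.

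*Proof.* By Lemma 3.3, $\Phi(t,z,u)$ is nonempty, compact, and upper semicontinuous in $(u,t)$. The pairs for which it consists of interior states and has diameter less than $1/k$ thus form an open set. The pairs in the statement form the intersection of these sets, so only density remains.

Call an input on $[0,t]$ *regular* if it has exactly one solution from $z$, ending at an interior state. Let $|c|\le N$ and $0<\ell\le T-t$. We show that a regular input can be prolonged, remaining regular, by a piece that equals $c$ outside a set of arbitrarily small measure and has length at most $\ell$ and arbitrarily close to $\ell$. Piecewise constant inputs are dense, so repeating this from $t=0$ proves density.

Let $\varphi$ be the flow of $f_i(\cdot,c)$. Let $\mathcal N_i$ be the set of critical values of the maps $(s,y)\mapsto\varphi_{-s}(y)$, with $y$ ranging over a stratum in (S). By Sard's theorem, $\mathcal N_i$ has measure zero. A point $(s,y)$ is critical unless the stratum has dimension $n-1$ and $f_i(y,c)$ is transversal to it. Hence an orbit starting outside $\mathcal N_i$ meets $Z$ only transversally, at points near which $Z$ is a hypersurface.

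From the current interior state, use (K) to reach a point outside $\mathcal N_i$. Make this correction shorter than the remaining time and so short that the state stays interior. Then apply $c$. The solution is unique until it first reaches $J_i$, say at $x^*$. By (2), $x^*\in Z$.

Near $x^*$, the set $Z$ has two connected sides, each contained in or disjoint from each $O_\omega$, $\omega\in E_i$. The incoming side is disjoint from all of them. Since $x^*\in J_i$, the outgoing side lies in some $O_\omega$. By disjointness, this $\omega$ is unique and $x^*$ belongs to no other guard of mode $i$. Further flow with input $c$ would enter $O_\omega$, which (2) forbids. Thus, if we hold $c$ for a short additional time, the only continuation is the jump $\omega$ followed by a flow. By Assumption 2.1, the state is again interior.

Repeat until time $\ell$ has elapsed, stopping slightly earlier if a guard is reached exactly then. By Lemma 3.3(i), the number of corrections is bounded independently of their lengths. Their total length can therefore be made arbitrarily small. ∎

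The generic set in Lemma 3.4 depends on $z$, and a continuum of such sets may have empty intersection. The next lemma reduces the number of relevant states to finitely many.

**Lemma 3.5 (finite branching).** For every annulus $K$ and $T,\nu>0$, there is a polynomial input $v$ on $[0,T]$, bounded by $\nu$, with the following property. If all solutions from a state with input $v$ remain in $K$, then there are finitely many of them on $[0,T]$, and each meets $Z$ at finitely many times.

*Proof.* In this proof a *trajectory* solves $\dot x=f_i(x,u)$ for a fixed $i$, with $|u|\le\nu$ and with the guards ignored. Choose an annulus $K'$ containing $K$ in its interior. Divide $[0,T]$ into intervals of equal length $h$. Take $h$ so small that trajectories through $K$ stay in $K'$ for time $h$ in both directions, and trajectories from $K'$ exist and avoid the origin for time $h$.

Call an input on $[0,h]$ *expelling* if no trajectory of any mode starting in $K'$ lies in $Z$ throughout $[0,h]$. We construct one, starting from $t_0=0$. Suppose a piecewise constant input has been chosen on $[0,t_{k-1}]$, with $t_{k-1}<h$, and the trajectory of some mode $i_k$ from some $x_k\in K'$ has so far stayed in $Z$. Since $Z$ has empty interior, (K) prolongs the input to a time $t_k<h$ at which this trajectory is outside $Z$.

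Let $g_k(x)$ be the value of $g$ at time $t_k$ along the trajectory of mode $i_k$ from $x$. This function is analytic near $K'$, and
$$g_k(x_k)\ne0,\qquad g_l(x_k)=0\quad\text{if } l<k \text{ and } i_l=i_k.$$
If the construction never stopped, some mode would occur infinitely often. Its functions $g_k$ would generate a strictly increasing chain of ideals, contrary to (F). So it stops, and extending the input by zero gives an expelling input.

Since $K'$ is compact, being expelling is an open condition in $L^1$ among inputs bounded by $\nu$. Repeat the expelling input on each interval of the division, and approximate the result in $L^1$ by a polynomial $v$ bounded by $\nu$. If the approximation is close enough, $v$ is expelling on each interval.

Suppose a trajectory with input $v$ stays in $K$ on a compact subinterval of $[0,T]$ and meets $Z$ there infinitely often. The function $g(x(t))$ is analytic, so it vanishes on a whole interval of the division containing an accumulation point of these times. At the left end of that interval the trajectory is in $K'$, a contradiction.

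Each flow of a solution is determined by its initial time and state. By (2), it can end in a jump only on $Z$, hence at finitely many times. There are finitely many transitions, and Lemma 3.3(i) bounds the number of jumps. So there are finitely many solutions. ∎

**Lemma 3.6 (contraction over one cycle).** Let the plant be asymptotically controllable, let $D>0$, and set
$$\hat\alpha(b)=2\gamma_{5D}(2b)+2\alpha\big(\gamma_{5D}(2b)\big).$$
For every annulus $K=\{a\le|x|\le b\}$ and $\rho\in(0,b)$, there are a cycle and numbers $T_*,\delta_*>0$ with the following properties.

(i) Whatever is measured, the cycle lasts at most $T_*$ and $|U|\le\hat\alpha(b)$.

(ii) If the cycle starts in $K$ after a rest, every $(\delta_*,\delta_*)$-perturbed closed-loop solution satisfies $|X|\le\hat\alpha(b)$ during the cycle and $|X|<\rho$ at its end.

*Proof.* We describe the planned plant input $u(t)=U(t-D)$, which vanishes on $[0,D)$.

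*Step 1: probing.* Choose an annulus $K^*$ whose interior contains all zero-input solutions from $K$ up to time $5D$. There is $\nu\in(0,b]$ such that all solutions from $K$ with $\|u\|\le\nu$ remain in $K^*$ up to time $5D$. Otherwise, stopping them on exit and letting $\nu\to0$ in Lemma 3.3(ii) would contradict the choice of $K^*$.

Let $K_1$ be the set of values at time $D$ of the zero-input solutions from $K$. It is compact by Lemma 3.3(ii). Take $v$ from Lemma 3.5 for $K^*$, $2D$ and $\nu$, and shift it to $[D,3D]$.

*Step 2: separation.* Fix $\zeta\in K_1$. There are finitely many solutions from $\zeta$ on $[D,3D]$ with input $v$. Choose $s\in(2D,3D)$ at which none of them jumps or lies on $Z$. Their values $q_r$ at time $s$ are interior, by (2).

Apply Lemma 3.4 to each $q_r$ on $[s,5D]$, with input bound $\nu$. By Baire's theorem, the finitely many resulting sets have a dense intersection. So there are one input on $[s,5D]$ and one time $\theta+D\in(4D,5D)$ such that, for every $r$, all solutions from $q_r$ have the same interior value $p_r$ at time $\theta+D$. Let $\bar v$ be $v$ on $[D,s]$ followed by this input.

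Let $Y_r$ be the compact set of values at time $\theta$ of the solutions from $q_r$ with input $\bar v$. By concatenation,
$$\text{every solution with input }\bar v\text{ starting in }Y_r\text{ at time }\theta\text{ equals }p_r\text{ at time }\theta+D.\tag{10}$$

*Step 3: steering.* By (3), $|p_r|\le\gamma_{5D}(2b)$. Choose $\rho'>0$ with $\gamma_1(\rho')<\rho$. Let $w_r$ be an input satisfying (6) for $p_r$ and $\rho'$, followed by zero for one time unit. By Assumption 2.3, the solutions from $p_r$ with input $w_r$ remain in one annulus and end with norm less than $\rho$.

The planned input is $\bar v$ up to time $\theta+D$, followed by $w_r$, with $r$ chosen by (7). The inputs and solutions constructed in Steps 1–3 are bounded by $\hat\alpha(b)/2$. The plan is causal, since it depends on $\zeta$ only after time $2D$ and on $r$ only after time $\theta+D$.

*Step 4: tolerance.* We claim that there is $\varepsilon_\zeta>0$ such that the bounds in (ii) hold from time $D$ onward whenever

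- the state at time $D$ is within $\varepsilon_\zeta$ of $\zeta$;
- $\delta\le\varepsilon_\zeta$;
- the plant input is bounded by $\hat\alpha(b)$ and is within $\varepsilon_\zeta$ of the planned input in $L^1$.

Otherwise there is a sequence of failures with tolerances tending to zero, and we may assume that (7) always selects the same $r$. Split each solution at the value measured at time $\theta$ and at a value at time $\theta+D$. Apply Lemma 3.3(ii)(B) to the pieces in turn. Solutions that end early are treated in the same way, with fewer pieces.

The first pieces converge to a solution from $\zeta$. It passes through some $q_{r'}$ and so ends at some $y^*\in Y_{r'}$. The measurements $y_k$ converge to $y^*$, and (7) gives
$$\operatorname{dist}(y_k,Y_r)\le\operatorname{dist}(y_k,Y_{r'})\to0.$$
Hence $y^*\in Y_r$. By (10), the limit of the second pieces ends at $p_r$. The third pieces then converge to a solution from $p_r$ with input $w_r$. These limits satisfy the bounds in (ii) strictly, a contradiction.

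*Step 5: a finite list.* Replace $\bar v$ after time $2D$, and each $w_r$, by piecewise constant inputs with the same bounds. Keep the final zero interval, and change each planned input by less than $\varepsilon_\zeta/2$ in $L^1$.

Finitely many open balls with centers $\zeta$ and radii $\varepsilon_\zeta/4$ cover $K_1$. Their centers form the list. Let $\underline\varepsilon$ be the least of their tolerances. At time $D$, the controller selects a listed $\zeta$ within $\varepsilon_\zeta/2$ of its measurement, or the first entry if there is none. It can thus issue only finitely many functions $U$, which proves (i).

Each of these functions, extended by zero, is piecewise continuous. By dominated convergence,
$$\int\sup_{|h|\le\eta}|U(t+h)-U(t)|\,dt\to0\qquad(\eta\to0).$$
For small $\delta_*\le\underline\varepsilon/8$, the delay error therefore changes the plant input by less than $\underline\varepsilon/2$ in $L^1$. On $[0,D]$, the plant input tends to zero in $L^1$ as $\delta_*\to0$. By Lemma 3.3(ii), for small $\delta_*$ we have $|X|\le\hat\alpha(b)$ on $[0,D]$, and the state at time $D$ is within $\underline\varepsilon/8$ of $K_1$.

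A suitable listed $\zeta$ therefore exists, and the true state is within $\varepsilon_\zeta$ of the selected one. Step 4 gives (ii). ∎

**Lemma 3.7 (from feedback to open-loop control).** Property (b) implies (a). A delay-free feedback as in Theorem 3.1 also implies (a). In the latter case, if $\rho<|z|$ and $\beta(|z|,T)\le\rho/2$, then (6) can be achieved in time at most $T+1$.

*Proof.* Fix an interior state $z$. We may assume $\rho<|z|$. Let $b=\beta(|z|,0)\ge|z|$ and $K=\{\rho/2\le|x|\le2b\}$. Set $N=b$ in the first case and $N=b+\max_i\max_{|x|\le2b}|k_i(x)|$ in the second.

There is $\tau_0\in(0,1)$ such that solutions from $K$ with $\|u\|\le N$ remain in a fixed annulus up to time $\tau_0$. Indeed, in a short time they move little by flowing and jump at most once, and resets send nonzero guard points to nonzero points.

Let $\tau\le\tau_0$. A *step* from an interior state of $K$, with reference input $u^*$ and accuracy $\varepsilon$, is a pair $(u,t)$ from Lemma 3.4 on $[0,\tau]$ lying within $\varepsilon$ of $(u^*,\tau)$. It ends at a single interior state. Under a finite succession of steps, all solutions remain in one annulus and are bounded by $\gamma_1(2b+N)$. This bound is majorized by a $\mathcal K_\infty$ function of $|z|$. It thus suffices to find steps leading from $z$ to a state of norm less than $\rho$.

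*A controller with $D>0$.* Fix $\tau<D$ and $U_0=0$. We construct inductively a closed-loop solution $z^*$ from $z$ on $[0,l\tau]$, together with a sequence of $l$-step inputs whose end states converge to the last value of $z^*$. For $l=0$ there is nothing to do.

If that last value has norm less than $\rho$, we are done. Otherwise its norm lies in $[\rho,b]$, so the end states eventually lie in $K$. Since $\tau<D$, the closed-loop plant input on $[l\tau,(l+1)\tau]$ is already determined. It is bounded by $N$, by (4). Append steps with this reference input and accuracies tending to zero. By Lemma 3.3(ii), solutions over these steps have a subsequence converging to a prolongation of $z^*$. By (4), the induction terminates.

*A delay-free feedback.* Take successive steps of accuracy $\tau^2$. The reference input of each is the constant $k_i(x)$, where $(i,x)$ is its initial state. Stop when an end state has norm less than $\rho$ or greater than $2b$, or when the elapsed time exceeds $T$.

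As $\tau\to0$, Lemma 3.3(ii) gives a convergent subsequence of solutions. The sampled states converge at all but finitely many times, and the accumulated input error is $O(\tau)$. The limit is therefore a solution under $U=k_\sigma(X)$. Its norm is at most $b$, and at most $\rho/2$ from time $T$ on. So, for some small $\tau$, the process ends at a state of norm less than $\rho$, by time $T+1$. ∎

*Proof of Theorem 3.1.* Clearly (c) implies (b). By Lemma 3.7, it remains to show that (a) implies (c).

Take the cycle of level $j$ from Lemma 3.6, with $K=\{2^{j-1}\le|x|\le2^{j+2}\}$ and $\rho=2^{j-2}$. Denote its constants by $T_j$ and $\delta_j\le\min\{1,2^{j-2}\}$. Set $c_j=\hat\alpha(2^{j+2})$ and $\gamma=\gamma_{D+2}$. This defines the controller.

Given $\Delta$ and $\varepsilon$, choose $j_0$ so negative that
$$c=c_{j_0},\qquad c'=\gamma(5c)+c$$
satisfy $2\hat\alpha(8c')\le\varepsilon$. Choose $j_1$ with $2^{j_1}\ge\max\{3\gamma(2\Delta),2c'\}$. Let $\delta\le\min_{j_0\le j\le j_1}\delta_j$ be small enough for Lemma 3.3(iii) with horizon $D+2$, bound $\Delta+4c$ and tolerance $c$.

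A cycle of level $j\in[j_0,j_1]$ starts in its annulus and is never abandoned. The next measurement has norm at most $2^{j-2}+\delta<2^j$, so the level decreases.

Now consider a cycle of level below $j_0$, or a rest caused by a zero measurement. Its inputs are bounded by $c$. At its start and at each check that it passes, $|X|\le3c$. The next level is selected within $D+2$ time units of the last such instant. By (9), $|X|\le c'$ until then, and the next level satisfies $2^j\le2c'$. By induction, from the first such event onward all levels satisfy $2^j\le2c'$, and
$$|X|+|U|\le2\hat\alpha(8c')\le\varepsilon.\tag{11}$$

During the initial rest, $|X|\le\gamma(r_0+c)+c$. If $r_0\le c$, the same induction gives (11) from time zero. If $r_0>c$, the state during this rest and the first measurement are bounded by $3\gamma(2r_0)$. Until (11) takes over, the levels strictly decrease from at most $\bar\jmath=\lfloor\log_2(3\gamma(2r_0))\rfloor$. During this period,
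$$|X|+|U|\le2\hat\alpha\big(12\gamma(2r_0)\big),$$
and, for each $j\le\bar\jmath$,
$$|X(t)|+|U(t)|\le2c_j\qquad\text{when } t>D+1+\sum_{j<l\le\bar\jmath}T_l.$$

These two bounds express uniform stability and uniform attractivity, and they do not depend on $\Delta$ or $\varepsilon$. They are therefore majorized by one function $\beta(r_0,t)$ of class $\mathcal{KL}$. With (11), this proves (5). Unperturbed solutions satisfy (5) for all $\Delta$ and $\varepsilon$, which gives (4). ∎

*Proof of Theorem 3.2.* The Lie algebra of mode $i$ contains the columns of $A_i^kB_i$, so Assumption 2.2 holds.

By Assumption 2.1 and homogeneity, there is $\kappa>0$ such that
$$|R_\omega x|\ge\kappa|x|,\qquad \operatorname{dist}(R_\omega x,J_{j(\omega)})\ge\kappa|x|\qquad(x\in G_\omega).$$
Let $\mu>\|u\|$. While $|X|\ge\mu$, we have $|\dot X|\le L|X|$ for a constant $L$. Jumps are then separated by a fixed time independent of $\mu$, and each multiplies $|X|$ by a factor between $\kappa$ and $\max_\omega|R_\omega|$. Apply this to the final piece of a solution on which $|X|\ge\mu$, and let $\mu\downarrow\|u\|$. This gives (3) with $\gamma_T$ linear. For $u=0$, the same estimates bound $|X(t)|/|X(0)|$ from below. So Assumption 2.3 holds.

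The definition of a $\delta$-solution is invariant under a common positive scaling of $X$, $u$ and $\delta$. Hence Lemma 3.3(iii), with $\Delta=\varepsilon=1$, gives constants $L_T$ such that for all $\delta\ge0$,
$$|X(t)|\le L_T\big(|X(0)|+\|u\|+\delta\big),\qquad t\le T.\tag{12}$$

Take the cycle of Lemma 3.6 for $K=\{1/2\le|x|\le2\}$ and some $\rho<1$, and set $\eta=\delta_*\le1/2$. The controller begins with a rest. At the end $t_k$ of each rest it takes a measurement $y$. If $|y|=0$, it rests again. Otherwise it runs the cycle with measurements divided by $|y|$ and inputs multiplied by $|y|$. No cycle is abandoned.

If $\delta<\delta_*|y|$, Lemma 3.6 bounds $|X|$ and $|U|$ on $[t_k,t_{k+1})$ by $\hat\alpha(2)|y|$, and gives $|X(t_{k+1})|\le\rho|y|$. Otherwise $|y|\le\delta/\delta_*$, and (12) bounds all these quantities by a constant times $\delta$. Since $|y|\le|X(t_k)|+\delta$, in both cases
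$$|X(t_{k+1})|\le\rho|X(t_k)|+M_1\delta,\qquad t_{k+1}-t_k\le T_*,$$
for a constant $M_1$. Iterating, and using (12) on the initial rest, gives (8) with $\xi=\ln(1/\rho)/T_*$.

For the last statement, the states $p_r$ lie in an annulus $K^*$ independent of $\rho$, and $\rho'$ can be taken proportional to $\rho$. With the steering inputs of Lemma 3.7, for small $\rho$ we obtain $T_*\le M_2+\lambda^{-1}\ln(1/\rho)$, where $M_2$ does not depend on $\rho$. Letting $\rho\to0$ gives every rate below $\lambda$. ∎

## IV. Examples

### A. Switched Linear Systems With Hysteresis

Let $\Omega_1,\dots,\Omega_p$ be nonempty semialgebraic cones partitioning $\mathbb R^n$. Allowing for sliding, the model of [1] becomes
$$\dot X(t)\in\operatorname{co}\big\{A_iX(t)+B_iU(t-D):X(t)\in\overline{\Omega_i}\big\}.\tag{13}$$
Its version with hysteresis $h\in(0,1)$ has identity resets and, for $j\ne i$, a transition from $i$ to $j$ with
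$$O_{ij}=\big\{x\in\operatorname{int}\Omega_j:\operatorname{dist}(x,\Omega_i)>h|x|\big\}.\tag{14}$$
A point of $\overline{O_{ij}}$ lies in $\overline{\Omega_j}$, whereas $\operatorname{dist}(x,\Omega_j)\ge h|x|$ on $J_j$. So Assumption 2.1 holds. Since the interiors of the regions have dense union, we also have $\operatorname{dist}(x,\Omega_i)\le h|x|$ on $C_i$.

**Corollary 4.1.** Let every pair $(A_i,B_i)$ be controllable, and let
$$\dot X\in\operatorname{co}\big\{(A_i+B_iK_i)X:X\in\overline{\Omega_i}\big\}\tag{15}$$
be exponentially stable. Then there is $h_0>0$ such that, for every $h\in(0,h_0)$ and every $D>0$, the system with hysteresis (14) has a controller satisfying (8).

*Proof.* Choose $T$ such that solutions of (15) satisfy $|X(T)|\le|X(0)|/4$. The delay-free solutions with hysteresis $h$, feedback $K_\sigma X$ and $|X(0)|=1$ are equi-Lipschitz on $[0,T]$. Their uniform limits as $h\to0$ solve (15), since a mode can remain active near $x$ as $h\to0$ only if $x\in\overline{\Omega_i}$. Hence $|X(T)|\le1/2$ for small $h$. Homogeneity gives exponential stability, and Theorem 3.2 applies. ∎

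The bound $h_0$ does not depend on $D$, and (15) may have sliding modes.

### B. The Roles of Hysteresis and Accessibility

**Proposition 4.2.** Let $n=3$ and $m=1$, and let $\Omega_1,\dots,\Omega_7$ be sectors of equal angle around the $x_3$-axis. There is a nonempty open set of data $(A_i,B_i)$, with all pairs controllable, such that:

(i) One linear feedback exponentially stabilizes the delay-free system under arbitrary switching. Hence (8) can be achieved for every $h\in(0,1)$ and $D>0$.

(ii) For $D\ge3$, the system (13) without hysteresis has an unbounded solution under every controller.

*Proof.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. Choose the seven points $(A_i\mathbf e_3,B_i)\in\mathbb R^6$ as the vertices of a simplex whose interior contains $(0,\mathbf e_3)$ and $(\mathbf e_3,\mathbf e_3)$. By compressing the last coordinate toward $1$, arrange that $\mathbf e_3^\top B_i>0$. Set $A_i\mathbf e_1=-\mathbf e_1$ and $A_i\mathbf e_2=-\mathbf e_2$.

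Under $U=-kX_3$ with $k$ large, the closed-loop matrices are upper triangular with negative diagonal. They therefore have a common strict quadratic Lyapunov function. This property and the simplex condition are open, and controllable pairs form an open dense set. This gives the required set of data, and (i) follows from Theorem 3.2.

By the simplex condition, $X=y\mathbf e_3$ solves (13) whenever
$$\dot y=a(t)y+U(t-D),\qquad a(t)\in\{0,1\}\ \text{measurable}.$$
Suppose such a closed-loop solution is given up to time $\tau$. The plant input on $[\tau,\tau+3]$ is then fixed. Let $y$ be the continuation with $a=1$, and let $I=\int_\tau^{\tau+1}|y|$. Choose $S\subset[\tau,\tau+1]$ on which $y$ has one sign and $\int_S|y|\ge I/2$. Let $\tilde y$ be the continuation with $a=1-\mathbf 1_S$. The difference $d=y-\tilde y$ satisfies $d(\tau)=0$ and
$$\dot d=(1-\mathbf 1_S)d+\mathbf 1_Sy=d+\mathbf 1_S\tilde y.\tag{16}$$

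The first form gives $|d(t)|\ge\frac12Ie^{t-\tau-1}$ on $[\tau+1,\tau+3]$. Thus one of $|y|$ and $|\tilde y|$ has integral at least $\frac14(e^2-e)I\ge1.16I$ over $[\tau+2,\tau+3]$. Keep that continuation up to time $\tau+2$ and repeat. Starting from $y(0)=1$ and $U_0=0$, the successive values of $I$ tend to infinity.

The second form of (16) gives $I\le(1+e)\int_\tau^{\tau+1}|\tilde y|$. Hence the solution is unbounded, whichever continuations are kept. ∎

**Proposition 4.3.** There is a system (1) satisfying Assumptions 2.1 and 2.3 that is exponentially stabilized by linear feedback for $D=0$, but has no stabilizing controller for $D>1$.

*Proof.* Take one mode in $\mathbb R^4$, with
$$\dot x_1=-x_1-x_2,\qquad \dot x_2=-x_2,\qquad \dot x_3=-x_3,\qquad \dot x_4=x_4+u,$$
and two transitions given by
$$O_\pm=\{x_1<0,\ \pm x_3>0\},\qquad R_\pm(x)=\big(|x|/4,\ |x|/4,\ 0,\ \pm x_4\big).$$
After a jump from $x\ne0$, we have $x_1(t)=\frac14|x|e^{-t}(1-t)$ and $x_3(t)=0$. The next jump thus occurs exactly one time unit later, with either sign. Since $|x|^2/8\le|R_\pm(x)|^2\le9|x|^2/8$, Assumptions 2.1 and 2.3 hold. Under $U=-2X_4$, flows satisfy $\frac{d}{dt}|X|^2\le-|X|^2$. As $9/8<e$, the delay-free loop is exponentially stable.

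Let $D>1$, $X(0)=(1,1,0,1)$ and $U_0=0$. Let $y_k$ be the value of $X_4$ just before the jump at time $k$. Then $y_1=e$ and $y_{k+1}=\pm ey_k+b_k$, where $b_k$ is fixed before the sign at time $k$ is known. One of the signs gives $|y_{k+1}|\ge e|y_k|$, so some solution is unbounded. ∎

## V. Conclusions and Future Works

For the hybrid systems (1) under Assumptions 2.1–2.3, stabilizability does not depend on the length of a positive input delay and is equivalent to open-loop asymptotic controllability. The controller creates the predictability it needs with a small input. With controllable linear modes, conic guards and linear resets, it also preserves the decay rate of a delay-free linear feedback, up to an arbitrarily small loss. For the model of [1], there is an open set of data for which any positive hysteresis (14) permits every delay, while ideal switching with sliding permits only bounded delays.

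These results do not contain the theorem of [1], which assumes uniqueness of solutions but needs neither hysteresis nor accessibility. Our robustness margins and the sizes of the input lists come from compactness arguments, and we have not estimated their dependence on $D$. Such estimates, unmeasured modes, and Zeno behavior away from the origin are left open.
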